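# A MINIMAX CHARACTERIZATION OF METRIZABLE BAIRE SPACES

Claude

*Autonomous unpublished manuscript*

L. L. Stachó [1, Theorem 4.2] showed that the convexity hypothesis in the minimax theorems of König [2] and Ky Fan [3] can be relaxed to a density condition. Given $f:X\times Y\to\mathbf R$, let $\operatorname{co}(Y)$ be the simplex of finitely supported probability measures on $Y$, and put

$$D(f):=\Big\{\mu\in\operatorname{co}(Y):\ f(\cdot,p)\le\sum_{y\in Y}\mu(y)f(\cdot,y)\ \text{ for some }p\in Y\Big\}.$$

Suppose that $X$ is compact and that $f$ is upper semicontinuous and König-concave in $x$. Then the minimax equality holds as soon as $D(f)$ is dense for the finest locally convex topology $\tau_Y$. If $Y$ is a metric space, however, the customary topology for mixed strategies is the much coarser one of weak convergence.

We determine the metrizable spaces $Y$ for which weak density is enough. Consider functions that are bounded above, upper semicontinuous and König-concave on a compact Hausdorff space $X$, and continuous on $Y$. *Weak density of $D(f)$ implies the minimax equality for all these functions if and only if $Y$ is a Baire space* (Theorem 4.3). On every metrizable space that is not Baire we construct a separately continuous counterexample with values in $[0,1]$ and minimax gap $1$. The characterization also holds with quasi-concavity on a compact convex set in place of König-concavity.

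The Hausdorff axiom, which König's theorem does not need, matters here. In the König-concave case it can be omitted if $Y^{\mathbf N}$ is a Baire space. Yet there is a counterexample with $X$ compact and $T_1$, and $Y$ metrizable and Baire. Nor can metrizability be weakened to complete regularity.

The proof in [1] rests on the $\tau_Y$-continuity of $\mu\mapsto\sup_x\sum_y\mu(y)f(x,y)$. Weak continuity fails already for $2xy/(x^2+y^2)$ on $[0,1]^2$, with value $0$ at the origin. S. László [4] obtained minimax theorems on dense subsets of general convex sets, assuming either density along segments or equicontinuity, and showed that density alone does not suffice there. We assume neither. Our tool is the game argument for Namioka's theorem [5] due to Christensen [6] and Saint Raymond [7]. Theorem 4.3 is a minimax counterpart of the result of [7] that a metrizable space is Namioka exactly when it is Baire. The two main examples of Section 5 build on spaces of Fleissner and Kunen [8] and of Talagrand [9].

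## 1. On joint upper semicontinuity

All spaces are non-empty. We call $f:X\times Y\to\mathbf R$ *admissible* if it is bounded above, upper semicontinuous in the first variable and continuous in the second. In this section $X$ is compact Hausdorff, $Y$ is a metric Baire space and $f$ is admissible.

In the Banach–Mazur game two players alternately choose non-empty open sets $U_1\supset V_1\supset U_2\supset\cdots$. By Oxtoby's theorem [10, 8.11], in a Baire space the first player has no strategy that forces $\bigcap_nU_n=\emptyset$. For separately continuous functions the next lemma is contained in [7], and we follow the same method.

**1.1. LEMMA.** *If $f(x_0,y_0)<\lambda$, then $f\le\lambda$ on $K\times V$ for some neighbourhood $K$ of $x_0$ and some non-empty open set $V\subset Y$.*

PROOF. Suppose not. Choose $\kappa$ with $f(x_0,y_0)<\kappa<\lambda$, and put $K_0:=X$ and $V_0:=\{y:f(x_0,y)<\kappa\}$. We describe a strategy for the first player.

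Given $V_{n-1}\subset V_0$ and a closed neighbourhood $K_{n-1}$ of $x_0$, he picks $(x_n,y_n)\in K_{n-1}\times V_{n-1}$ with $f(x_n,y_n)>\lambda$. He plays an open set $U_n$ such that

$$y_n\in U_n\subset V_{n-1},\qquad\operatorname{diam}U_n\le1/n,\qquad f(x_n,\cdot)>\lambda\ \text{ on }U_n.$$

As $X$ is regular and $f(x_0,y_n)<\kappa$, he can also fix a closed neighbourhood $K_n\subset K_{n-1}$ of $x_0$ on which $f(\cdot,y_n)<\kappa$.

In some run following this strategy there is a point $y\in\bigcap_nU_n$. Then $y_n\to y$. Let $x$ be a cluster point of $(x_n)$. It belongs to every $K_n$, so $f(x,y)=\lim_nf(x,y_n)\le\kappa$. But $f(x_n,y)>\lambda$ for all $n$, so upper semicontinuity gives $f(x,y)\ge\lambda$, a contradiction. ∎

**1.2. COROLLARY.** *Assume that for any non-empty open sets $V_1,\dots,V_n\subset Y$ there are $x\in X$ and $y_i\in V_i$ with $f(x,y_i)>\lambda$ for all $i$. Then $f(x,\cdot)\ge\lambda$ for some $x\in X$.*

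PROOF. Otherwise 1.1 applies to every $x_0\in X$. Compactness gives a cover $K_1,\dots,K_n$ of $X$ and non-empty open sets $V_i$ with $f\le\lambda$ on $K_i\times V_i$. These sets $V_i$ violate the assumption. ∎

## 2. Weakly dense sets of mixed strategies

**2.1. DEFINITION.** The function $f$ is *König-concave* if for all $x_1,x_2\in X$ there is $x\in X$ with $f(x,\cdot)\ge\frac12f(x_1,\cdot)+\frac12f(x_2,\cdot)$. We abbreviate $\inf_y\sup_xf(x,y)$ and $\sup_x\inf_yf(x,y)$ to $\inf\sup f$ and $\sup\inf f$. The point mass at $y$ is denoted by $1_y$. For $\mu\in\operatorname{co}(Y)$ we set

$$\overline f(x,\mu):=\sum_y\mu(y)f(x,y),\qquad F(\mu):=\sup_{x\in X}\overline f(x,\mu).$$

The *weak topology* of $\operatorname{co}(Y)$ is generated by the functions $\mu\mapsto\sum_y\mu(y)g(y)$, where $g$ is bounded and continuous on $Y$.

In a metric space the indicator of an open set $V$ is an increasing limit of bounded continuous functions. Hence $\mu\mapsto\mu(V)$ is weakly lower semicontinuous. The next lemma uses no topology on $X$.

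**2.2. LEMMA.** *Let $Y$ be metrizable, and let $f$ be bounded above, König-concave and continuous in $y$. Let $D\subset\operatorname{co}(Y)$ be weakly dense, and let $\lambda<\inf_DF$ be real. Then any non-empty open sets $V_1,\dots,V_n\subset Y$ contain non-empty open sets $W_1,\dots,W_n$ with the following property: for every $(y_i)\in\prod_iW_i$ there is $x\in X$ with $f(x,y_i)>\lambda$ for all $i$.*

PROOF. Subtracting a constant, assume $f\le0$. Choose $\theta\in(0,1)$ with $\theta^2\lambda<\inf_DF$. Let $\Delta$ be the set of probability vectors in $\mathbf R^n$.

First fix $t\in\Delta$. After shrinking the $V_i$, we may assume that any two of them are equal or disjoint. The conditions

$$\mu(V_i)>\theta\sum_{j:\,V_j=V_i}t_j\qquad\text{whenever }t_i>0$$

define a non-empty weakly open set. Take $\mu\in D$ in this set, and $x_t\in X$ with $\overline f(x_t,\mu)>\theta^2\lambda$. Since $f\le0$,

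$$\theta^2\lambda<\overline f(x_t,\mu)\le\theta\sum_it_i\sup_{V_i}f(x_t,\cdot).$$

By continuity we can shrink the $V_i$ again so that

$$\sum_it_if(x_t,y_i)>\theta\lambda\qquad\text{for all }(y_i)\in\prod_iV_i.\tag{2.3}$$

Take an integer $m\ge n/(1-\theta)$ and put $T:=\Delta\cap m^{-1}\mathbf Z^n$. Carry out the above step successively for all $t$ in the finite set $T$, and call the resulting open sets $W_i$. Fix $y_i\in W_i$. For each $s\in\Delta$, rounding the coordinates of $\theta s$ upwards shows that $\theta s\le t$ for some $t\in T$. From (2.3) and $f\le0$ we get

$$\sup_{x\in X}\sum_is_if(x,y_i)>\lambda\qquad(s\in\Delta).\tag{2.4}$$

Let $C$ consist of those $r\in\mathbf R^n$ for which some $x$ satisfies $r_i\le f(x,y_i)$ for all $i$. This set is midpoint convex, so its closure is convex. If $C$ missed the open set $(\lambda,\infty)^n$, separation would give $s\in\Delta$ with $\sum_is_ir_i\le\lambda$ on $C$, contrary to (2.4). ∎

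**2.5. PROPOSITION.** *Let $X$ be compact Hausdorff, $Y$ metrizable and Baire, and $f$ admissible. Then every weakly dense set $D\subset\operatorname{co}(Y)$ satisfies*

$$\inf_DF=\inf_{\operatorname{co}(Y)}F.$$

*If $f$ is König-concave, the common value is $\sup\inf f$.*

PROOF. Always $F\ge\sup\inf f$. If $f$ is König-concave, then 2.2 and 1.2 give $\sup\inf f\ge\lambda$ for every $\lambda<\inf_DF$. This proves both assertions in that case.

Next let $f$ be any bounded admissible function. On the weak\* compact space of Radon probability measures $\nu$ on $X$ put

$$g(\nu,y):=\int f(x,y)\,d\nu(x).$$

This function is affine in $\nu$. It is upper semicontinuous in $\nu$, being the infimum of the integrals of the continuous majorants of $f(\cdot,y)$. It is continuous in $y$ by dominated convergence. Since $\sup_\nu\overline g(\nu,\mu)=F(\mu)$, the first case applied to $g$ gives the assertion.

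In general, let $F_k$ correspond to $\max(f,-k)$. By compactness and upper semicontinuity, $F_k$ decreases pointwise to $F$. It remains to take the infimum over $k$ in $\inf_DF_k=\inf_{\operatorname{co}(Y)}F_k$. ∎

## 3. Minimax theorems under weak density

In the two theorems of this section $Y$ is a metrizable Baire space.

**3.1. THEOREM.** *Let $X$ be compact Hausdorff and let $f$ be admissible and König-concave. If $D(f)$ is weakly dense, then $\inf\sup f=\sup\inf f$.*

PROOF. By the definition of $D(f)$ and by 2.5, $\inf\sup f\le\inf_{D(f)}F=\sup\inf f$. The opposite inequality always holds. ∎

For quasi-concave functions we use the following case of Terkelsen's theorem [11]. Let $\mathcal U$ be a non-empty family of upper semicontinuous quasi-concave real functions on a compact convex set. If the average of any two members of $\mathcal U$ majorizes a member of $\mathcal U$, then $\inf_u\sup_xu(x)=\sup_x\inf_uu(x)$.

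**3.2. THEOREM.** *Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $f$ be admissible and quasi-concave in $x$. If $D(f)$ is weakly dense, then $\inf\sup f=\sup\inf f$.*

PROOF. Passing to $\max(f,-k)$ preserves the hypotheses and truncates both minimax values at $-k$. So, after rescaling, we may assume $0\le f\le1$. For $h\in C(X)$ we have $D(f-h)=D(f)$. Applying 2.5 to $f-h$, we obtain

$$\overline f(\cdot,\mu)<h\ \text{ for some }\mu\in\operatorname{co}(Y)\quad\Longrightarrow\quad f(\cdot,y)<h\ \text{ for some }y\in Y.\tag{3.3}$$

Let $\mathcal U$ consist of the upper semicontinuous quasi-concave functions $u:X\to[0,1]$ such that every continuous $h>u$ satisfies $h>f(\cdot,y)$ for some $y$. It contains all the functions $f(\cdot,y)$. Taking $h$ constant shows that $\max u\ge\inf\sup f$ for $u\in\mathcal U$. Hence it suffices to check that Terkelsen's theorem applies to $\mathcal U$.

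Let $u_1,u_2\in\mathcal U$. The pairs $\alpha=(h_1,h_2)$ of continuous functions with $h_i>u_i$ are directed downwards. For each $\alpha$, the definition of $\mathcal U$ and (3.3) provide $y_\alpha$ with $f(\cdot,y_\alpha)<(h_1+h_2)/2$. Take an ultrafilter $\mathfrak p$ containing the tails of this directed set, and define

$$u(x):=\inf_N\ \lim_{\mathfrak p}\ \sup_Nf(\cdot,y_\alpha),$$

where $N$ runs over the open neighbourhoods of $x$ in $X$. Then $u$ is upper semicontinuous. Also $u\le(h_1+h_2)/2$ for all pairs, so $u\le(u_1+u_2)/2$.

Every neighbourhood $N$ of $(1-t)x_1+tx_2$ contains a set $(1-t)N_1+tN_2$, with $N_i$ a neighbourhood of $x_i$. Then $\sup_Nf(\cdot,y_\alpha)\ge\min_i\sup_{N_i}f(\cdot,y_\alpha)$. Passing to the limit along $\mathfrak p$ shows that $u$ is quasi-concave.

Finally let $h>u$ be continuous. Each point has a neighbourhood $N$ such that $\{\alpha:\sup_Nf(\cdot,y_\alpha)<\inf_Nh\}$ belongs to $\mathfrak p$. Finitely many such $N$ cover $X$, so $f(\cdot,y_\alpha)<h$ for some $\alpha$. Thus $u\in\mathcal U$. ∎

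**3.4. REMARK.** The hypotheses of 3.1 do not imply that $D(f)$ is $\tau_Y$-dense. Let $Y=\mathbf N=\{1,2,\dots\}$, let $X$ be the unit ball of $\ell_2$ with its weak topology, and let $e_k$ be the unit vectors. Let $\mu_2,\mu_3,\dots$ list each rational element of $\operatorname{co}(Y)$ infinitely often, with $\mu_k$ supported in $\{1,\dots,2k-2\}$. Put $f(x,n):=\langle x,v_n\rangle$, where $v_1=v_2:=e_1$ and

$$v_{2k-1}:=e_k,\qquad v_{2k}:=\Big(1-\frac1k\Big)\sum_j\mu_k(j)v_j+\frac1ke_k\qquad(k\ge2).$$

Here $\mu\in D(f)$ means that $\sum_j\mu(j)v_j=v_n$ for some $n$. So $D(f)$ contains the measures $(1-\frac1k)\mu_k+\frac1k1_{2k-1}$ and is weakly dense. If $n\in\{2k-1,2k\}$, comparing $k$-th coordinates gives $\mu(\{j\ge2k-1\})\ge1/k$. Hence $D(f)$ misses the non-empty $\tau_Y$-open set defined by $\sum_{j\ge5}j\mu(j)<1$ and $\sum_j\mu(j)v_j\notin\{v_1,\dots,v_4\}$.

## 4. Necessity of the Baire property

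**4.1. DEFINITION.** Let $X$ be a convex set and $Y$ a topological space. We call $f:X\times Y\to[0,1]$ a *gap function* if it is affine in $x$, continuous in $y$, and satisfies the following two conditions.

(a) $\inf\sup f=1$ and $\sup\inf f=0$.

(b) For any non-empty open sets $V_1,\dots,V_n\subset Y$ there are $y_i\in V_i$ and $p\in Y$ with $f(\cdot,p)\le f(\cdot,y_i)$ for all $i$.

Condition (b) implies that $D(f)$ is weakly dense. Indeed, all mixtures $\sum_it_i1_{y_i}$ of the points in (b) belong to $D(f)$, and such a mixture depends weakly continuously on $(y_1,\dots,y_n)$.

**4.2. THEOREM.** *Let $Y$ be a metrizable space that is not Baire, and let $X:=\{x\in[0,1]^{\mathbf N}:\sum_kx_k\le1\}$ with its compact product topology. Then there is a separately continuous gap function on $X\times Y$.*

PROOF. Fix a metric $d$ and a non-empty open meagre set $G\subset Y$. Take an open ball whose closure lies in $G$. This closure is not compact, since locally compact metric spaces are Baire. So $G$ contains a sequence of distinct points $p_k$ with no cluster point in $Y$. The set $P$ of these points is closed. It is nowhere dense because $G$ has no isolated points.

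Choose radii $0<r_k\le1/k$ such that the open balls $B(p_k,r_k)$ are disjoint and lie in $G$. These balls form a locally finite family. Therefore

$$\psi_k:=\max\big(0,\,1-d(\cdot,p_k)/r_k\big),\qquad\psi:=\sum_k\psi_k$$

are continuous functions with values in $[0,1]$.

The set $G\setminus P$ is open and meagre, so it is the union of an increasing sequence of closed nowhere dense sets $M_k$. The closed sets $N_k:=M_k\cup P\cup(Y\setminus G)$ increase to $Y$, and $G\setminus N_k$ is dense in $G$. Let $A_k$ be a maximal subset of $G\setminus N_k$ with mutual distances at least $1/k$. Then $A_k$ is closed in $Y$, and $d(y,A_k)\le1/k$ for all $y\in G$.

Take a continuous $\chi_k:Y\to[0,1]$ equal to $1$ on $A_k$ and to $0$ on $N_k$. Define

$$\varphi_k:=\max(\psi_k,\psi\chi_k),\qquad f(x,y):=1-\psi(y)+\sum_kx_k\varphi_k(y).$$

Since $0\le\varphi_k\le\psi$, we have $0\le f\le1$. For fixed $x$ the series converges uniformly. For fixed $y$ only finitely many $\varphi_k(y)$ are non-zero. Thus $f$ is separately continuous and affine in $x$.

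For every $y$ there is $k$ with $\psi_k(y)=\psi(y)$, whence $\sup_xf(x,y)=1$. On the other hand $f(x,p_k)=x_k\to0$. This proves (a).

We have $f(x,y)=1$ for $y\notin G$, and

$$f(x,y)\ge1-\psi(y)+x_k\psi(y)\ge x_k=f(x,p_k)\qquad(y\in A_k).$$

Every non-empty open set meets $A_k\cup(Y\setminus G)$ for all large $k$. Hence (b) holds with $p=p_k$ for large $k$. ∎

**4.3. THEOREM.** *For a metrizable space $Y$ the following are equivalent.*

(i) *$Y$ is a Baire space.*

(ii) *$\inf_DF=\inf_{\operatorname{co}(Y)}F$ whenever $X$ is compact Hausdorff, $f$ is admissible and $D\subset\operatorname{co}(Y)$ is weakly dense.*

(iii) *$\inf\sup f=\sup\inf f$ whenever $X$ is compact Hausdorff, $f$ is admissible and König-concave, and $D(f)$ is weakly dense.*

(iv) *$\inf\sup f=\sup\inf f$ whenever $X$ is a compact convex subset of a Hausdorff topological vector space, $f$ is admissible and quasi-concave in $x$, and $D(f)$ is weakly dense.*

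PROOF. By 2.5, 3.1 and 3.2, (i) implies the other statements. If (i) fails, the function of 4.2 violates (iii) and (iv). It also violates (ii), because $F=1$ on $D(f)$, while $F=1/n$ at the uniform distribution on $p_1,\dots,p_n$. ∎

## 5. The remaining hypotheses

We begin with the Hausdorff axiom, which entered through the regularity of $X$ in 1.1.

**5.1. PROPOSITION.** *If $Y$ is metrizable and $Y^{\mathbf N}$ is a Baire space, then 3.1 holds for every compact space $X$, Hausdorff or not.*

PROOF. Let $\lambda<\inf\sup f$, so that $\lambda<\inf_{D(f)}F$. Put $C_y:=\{x:f(x,y)\ge\lambda\}$. By 2.2 there are dense open sets $O_n\subset Y^n$ such that $C_{y_1}\cap\dots\cap C_{y_n}\ne\emptyset$ for $(y_1,\dots,y_n)\in O_n$.

Let $A\subset Y$ be finite. Consider the sequences $(y_k)$ such that $(y_1,\dots,y_n)\in O_n$ for all $n$ and $A$ lies in the closure of $\{y_k:k\in\mathbf N\}$. They form a countable intersection of dense open subsets of $Y^{\mathbf N}$, so such a sequence exists. By compactness there is $x\in\bigcap_kC_{y_k}$, and by continuity $x\in\bigcap_{a\in A}C_a$. Using compactness again, $\bigcap_{y\in Y}C_y\ne\emptyset$. Thus $\sup\inf f\ge\lambda$. ∎

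This covers completely metrizable spaces and, by Oxtoby's product theorem [12], separable metrizable Baire spaces. It does not extend to all metrizable Baire spaces.

**5.2. THEOREM.** *There are a metrizable Baire space $Y$, a convex set $X$ carrying a compact $T_1$ topology, and an admissible gap function on $X\times Y$.*

PROOF. *The space $Y$.* Let $S_1,S_2,\dots$ be pairwise disjoint stationary sets of limit ordinals in $\omega_1$. Let $T_n$ be the set of strictly increasing sequences $g:\mathbf N\to\omega_1$ with $\sup g\in S_n$. Adjoin a point $*$ and metrize $T:=\{*\}\cup\bigcup_nT_n$ as follows. Two elements of $T_n$ that first differ at place $k$ have distance $2^{-n-k}$. An element of $T_n$ has distance $2^{-n}$ from $*$ and from every element of $T_m$, $m>n$. Every finite increasing sequence $s$ determines a non-empty cylinder in $T_n$, and these cylinders form a base of $T_n$.

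Each $T_n$ is a Baire space, by the following argument from [8]. Given dense open sets $O_j\subset T_n$, choose for all $s$ and $j$ an extension $e_j(s)$ of $s$ whose cylinder lies in $O_j$. The limit ordinals $\delta$ such that every $e_j$ maps sequences below $\delta$ to sequences below $\delta$ form a closed unbounded set. Given $s$, take such a $\delta\in S_n$ above its terms. Starting from $s$, alternately apply $e_1,e_2,\dots$ and append ordinals tending to $\delta$. This produces a point of $\bigcap_jO_j$ in the cylinder of $s$.

Give $P:=\mathbf N\times\omega_1$ the discrete topology and put $Y:=P\times T$. This space is metrizable. It is Baire because the union of its open Baire subspaces $\{p\}\times T_n$ is dense.

*The function.* Let $I$ be the disjoint union of $P$ and $\mathbf N$. For $p=(k,\alpha)\in P$ and $n\in\mathbf N$ define clopen subsets of $Y$ by

$$A_p:=(\{p\}\times T)\cup\big(P\times\{g\in T_1\cup\dots\cup T_k:g(k)=\alpha\}\big),\qquad A_n:=P\times T_n.$$

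Writing $E_y:=\{i\in I:y\in A_i\}$, put

$$X:=\Big\{x\in[0,1]^I:\sum_ix_i\le1\Big\},\qquad f(x,y):=\sum_{i\in E_y}x_i.$$

Then $f$ is affine in $x$, and it is continuous in $y$ by uniform convergence. Every $E_y$ is non-empty and $f(x,(p,*))=x_p$. This gives 4.1(a).

Let $V_1,\dots,V_r\subset Y$ be non-empty open sets. Each $V_j$ contains the product of some $\{q_j\}$ with the cylinder of a sequence $s_j$ in some $T_{n_j}$. Choose $k$ greater than all the $n_j$ and the lengths of all the $s_j$. Extend each $s_j$ to length $k-1$, and choose $\alpha<\omega_1$ above all terms of these extensions. They can be continued to sequences $g_j\in T_{n_j}$ with $g_j(k)=\alpha$. For $p=(k,\alpha)$, the points $y_j:=(q_j,g_j)$ lie in $V_j\cap A_p$. Hence $f(x,y_j)\ge x_p=f(x,(p,*))$, which is 4.1(b).

*Compactness.* Give $X$ the topology generated by the cofinite sets and the sets $\{x:f(x,y)<c\}$, where $y\in Y$ and $c\in\mathbf R$. It is $T_1$ and makes $f$ admissible. To prove compactness, it suffices to find for every free ultrafilter $\mathfrak p$ on $X$ a point $z\in X$ with

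$$\lim_{\mathfrak p}f(\cdot,y)\le f(z,y)\qquad(y\in Y),$$

for then $\mathfrak p$ contains every subbasic neighbourhood of $z$.

For $E\subset I$ and $i\in I$ put

$$m(E):=\lim_{\mathfrak p}\sum_{j\in E}x_j,\qquad a_i:=m(\{i\}),\qquad m_0(E):=m(E)-\sum_{j\in E}a_j.$$

The set function $m_0$ is non-negative, finitely additive and zero on finite sets. Let $\Gamma_g\subset P$ denote the graph of $g$, and set $b_n:=\sup_{g\in T_n}m_0(\Gamma_g)$. Increasing sequences with different suprema agree at only finitely many places. As the $S_n$ are disjoint, graphs coming from different $T_n$ therefore have finite intersections. It follows that $\sum_nb_n\le m_0(I)$.

Define $z_p:=a_p$ for $p\in P$ and $z_n:=a_n+b_n$ for $n\in\mathbf N$. Then $\sum_iz_i\le m(I)\le1$, so $z\in X$. If $y=(q,*)$, then $E_y=\{q\}$ and the required inequality is an equality. If $y=(q,g)$ with $g\in T_n$, then $n\in E_y\subset\{q,n\}\cup\Gamma_g$, and so

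$$\lim_{\mathfrak p}f(\cdot,y)=\sum_{i\in E_y}a_i+m_0(E_y)\le\sum_{i\in E_y}a_i+b_n=f(z,y).\qquad∎$$

Next we turn to metrizability. The space below is a variant of Talagrand's Baire space without the Namioka property [9].

**5.3. PROPOSITION.** *There are a completely regular Hausdorff Baire space $Y$, a compact convex subset $X$ of a Hausdorff locally convex space, and a separately continuous gap function on $X\times Y$.*

PROOF. Let $Y$ consist of the non-empty, at most countable subsets of $\omega_1$. As a base take the clopen sets

$$U(y,A):=\{y'\in Y:y'\cap A=y\},\qquad y\in Y,\quad y\subset A\subset\omega_1,\quad A\text{ countable}.$$

This space is Hausdorff and zero-dimensional. Given dense open sets $O_n$, inside any non-empty open set we can choose decreasing sets $U(y_n,A_n)\subset O_n$ with $A_n$ increasing. All of them contain $\bigcup_ny_n$. Thus $Y$ is a Baire space.

Let $X$ be the set of finitely additive probabilities on all subsets of $\omega_1$, with the topology of setwise convergence. Put $f(x,y):=x(y)$. This is affine and continuous in $x$. For fixed $x$, the supremum of $x(A)$ over countable sets is attained at some $A$. Then $f(x,y)=x(y\cap A)$, so $f(x,\cdot)$ is locally constant.

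Point masses in $X$ and singletons in $Y$ give 4.1(a). Given finitely many sets $U(y_j,A_j)$, choose $\alpha\notin\bigcup_jA_j$. The points $y_j\cup\{\alpha\}$ and $p:=\{\alpha\}$ satisfy 4.1(b). ∎

**5.4. REMARK.** The upper bound and the continuity in $y$ are also needed in 3.1.

(i) Let $X=[0,1]$ and $Y=\mathbf N$. Put $f(x,1)=x$, $f(x,2)=1-x$ and $f(x,n)=n$ for $n\ge3$. For every $\mu$ and $n\ge3$, the measure $(1-\frac1n)\mu+\frac1n1_n$ lies in $D(f)$, so $D(f)$ is weakly dense. The two minimax values are $1$ and $1/2$.

(ii) Let $X=Y=[0,1]$. Put $f(x,0)=x$, $f(x,1)=1-x$ and $f=1$ elsewhere. This function is lower semicontinuous in $y$ and satisfies 4.1(b). Its minimax values are again $1$ and $1/2$.

(iii) Partition $Y=[0,1]$ into non-empty finite sets $A_j$, $j\in J$, including a $(1/k)$-dense set for every $k$. Let $X=\{x\in[0,1]^J:\sum_jx_j\le1\}$, and put $f(x,y)=x_j$ for $y\in A_j$. This function is upper semicontinuous in $y$ and satisfies 4.1(a) and 4.1(b).
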